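# Multi-scale Separation of Jumps and Unbounded Volatility in Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of integrated volatility that withstand both jumps and microstructure noise are usually analysed under locally bounded volatility. Without that assumption, a short burst of volatility can look like a jump. We consider $n$ equally spaced prices with square-integrable drift and i.i.d. noise with a finite fourth moment. We assume bounds on $E\int|\sigma_t|^p\,dt$ and $E\sum(|\Delta X_t|^r\wedge1)$, where $p>2$ and $0<r<2$. A multi-scale estimator, tuned to $p$, $r$ and a bound on the noise variance, has error of order
$$n^{-1/4}+\Big(\frac{\log n}{n}\Big)^{\alpha},\qquad \alpha=\frac{(p-2)(2-r)}{2(2p-2-r)}.$$
For Gaussian noise this rate is minimax when $r\le1$, and minimax up to logarithmic factors when $r>1$. In particular, $n^{-1/4}$ is then uniformly attainable if and only if $r<1$ and $p>3+r/(2-2r)$. The exponent remains optimal for martingales with a bounded jump compensator, and for martingales whose jumps are independent of the diffusion. For bounded jumps with a bounded compensator, we also find the minimax exponent for jump variation.

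## 1 Introduction

The variation of an asset price has a continuous part and a jump part. High-frequency data can separate the two, but microstructure noise hides the price path over short intervals. Christensen, Oomen and Podolskij (2014) give evidence that bursts of volatility are often mistaken for jumps. This paper determines how much that confusion costs in the rate of estimation.

For continuous prices, the optimal rate under Gaussian noise is $n^{-1/4}$ (Gloter and Jacod, 2001). It is attained by the methods of Zhang (2006), Barndorff-Nielsen et al. (2008) and Jacod et al. (2009). Reiss (2011) and Altmeyer and Bibinger (2015) obtain the efficient variance under regularity conditions on the volatility.

Fan and Wang (2007, Theorem 4) showed that the rate $n^{-1/4}$ survives finitely many jumps, provided that they are independent of the diffusion and the volatility is continuous. Later work treats jumps and noise by bipower variation or truncation, and allows infinitely many summable jumps. See Podolskij and Vetter (2009), Jing, Liu and Kong (2014), Bibinger and Winkelmann (2015) and Koike (2016). Jacod and Todorov (2018) handle infinite variation under a stable-like structure. For noiseless data, Jacod and Reiss (2014) proved that the usual rate is lost in general once the jump activity $r$ exceeds one. All these results on jumps take the volatility to be locally bounded.

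We replace boundedness by integrability of $|\sigma|^p$, with no smoothness and no independence between jumps and volatility. For Gaussian noise, the rate $n^{-1/4}$ holds uniformly over the resulting class exactly when
$$r<1\quad\text{and}\quad p>3+\frac{r}{2(1-r)}.\tag{1}$$
Thus the conditions on jumps and on volatility cannot be imposed separately. For example, if only the expected quarticity is bounded ($p=4$), the critical jump activity is $2/3$ instead of $1$. We also determine the minimax exponent for every other pair $p>2$, $0<r<2$. To our knowledge, the boundary (1) and these exponents are new.

Our estimator follows the price with a predictor whose speed is chosen among many scales, and sums the reductions in squared prediction error. The construction borrows medians of means (Nemirovsky and Yudin, 1983), comparison across scales (Lepski, 1990) and truncation (Mancini, 2009). One lower bound develops the exchange of small jumps for Brownian variance due to Jacod and Reiss (2014), with moment matching in the manner of Lepski, Nemirovski and Spokoiny (1999). Another uses the second-moment method for sparse mixtures (Ingster, 1997).

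Section 2 gives the model, and Section 3 constructs the predictor. Section 4 presents the estimators with their upper and lower bounds. Section 5 concludes. Conditions and proofs are collected in Section 6.

## 2 Nonparametric volatility model

We observe
$$Y_i=X_{t_i}+\varepsilon_i,\qquad t_i=i/n,\quad i=0,\dots,n.$$
The noise is i.i.d. with mean zero and variance $\eta^2$, and is independent of the log price
$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+Z_t .$$
Here $W$ is a Brownian motion and $Z$ is the jump part. The targets are the integrated volatility and the jump variation,
$$\Theta=\int_0^1\sigma_t^2\,dt,\qquad \Psi=\sum_{t\le1}(\Delta X_t)^2 .$$

Fix $p>2$, $0<r<2$ and $A\ge1$. We use three classes of price processes, defined through the conditions in Section 6.

- $\mathcal C$ is given by (A2) and (A3). These bound $E\int\mu^2$, $E\int|\sigma|^p$ and $E\sum(|\Delta X|^r\wedge1)$ by $A$.
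- $\mathcal D\subset\mathcal C$ also satisfies (A4). Its jumps are bounded by one, and their compensator $F_t(dx)\,dt$ obeys $\int|x|^rF_t(dx)\le A$.
- $\mathcal I\subset\mathcal C$ has finitely many jumps, with $Z$ independent of $(\mu,\sigma,W)$, as in Fan and Wang (2007).

Put
$$\beta=\frac{2-r}{2(2p-2-r)},\qquad \alpha=(p-2)\beta,\qquad \gamma=\frac{p-2}{4(p-1)}.$$
Then $0<\beta<1/2$, and $\alpha>1/4$ is equivalent to (1).

## 3 Jump analysis

A burst with volatility $v$ becomes visible through the noise after a time of about $1/(v\sqrt n)$. By then the price has moved by about $\rho=(v/\sqrt n)^{1/2}$. If we separate jumps from bursts at this scale, we lose volatility of order $v^{2-p}$ and retain jump variation of order $\rho^{2-r}$. Balancing these two errors suggests the exponent $\alpha$.

### 3.1 Multi-scale medians

Fix a positive number $b\ge\eta$, and let $j_0$ be the least integer with $4^{j_0}\ge\sqrt n$. For $1\le j\le j_0$ define
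$$G_j=4^{j_0-j},\qquad k_j=2\lceil p\rceil j+1,\qquad H_j=k_jG_j,\qquad h_j=H_j/n,$$
$$\rho_j=32\,b\,G_j^{-1/2},\qquad v_j=\rho_jh_j^{-1/2}.$$
These quantities satisfy
$$\rho_{j+1}=2\rho_j,\qquad \tfrac14H_j\le H_{j+1}\le\tfrac12H_j,\qquad v_j\asymp \frac{4^j}{\sqrt j},\qquad \rho_j^2\asymp v_j\sqrt{j/n}.\tag{2}$$

The top level $J$ is the least $j$ with $\rho_j^{2-r}\ge v_j^{2-p}$. By (2),
$$J\asymp\log n,\qquad v_J\asymp(n/\log n)^\beta,\qquad \rho_J^{2-r}\asymp v_J^{2-p}\asymp(\log n/n)^\alpha.\tag{3}$$

Cell $c$ of level $j$ is the interval $[(c-1)h_j,ch_j]$, together with the indices $(c-1)H_j<i\le cH_j$. Split its observations into $k_j$ consecutive groups of size $G_j$, and let $M_{j,c}$ be the median of the group means. Put $M_{j,0}=0$. For an index $i$ in cell $c$, write $M_j(i)=M_{j,c-1}$.

### 3.2 Tracking the price through jumps

Start from $Q_0=0$. At step $i$, let $\ell$ be the largest $j\le J$ with
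$$|M_j(i)-Q_{i-1}|>2\rho_j,$$
and set
$$u_i=\frac{5\rho_\ell}{H_\ell}\,\operatorname{sign}\{M_\ell(i)-Q_{i-1}\},\qquad Q_i^-=Q_{i-1}+u_i .$$
If there is no such level, take $u_i=0$.

When $i=cH_J$, let $Q_i$ be the point of $[M_{J,c}-5\rho_J,\,M_{J,c}+5\rho_J]$ nearest to $Q_i^-$. At all other indices let $Q_i=Q_i^-$. The steps $u_i$ follow the diffusion, and the projections absorb large jumps.

## 4 Volatility analysis

### 4.1 Estimation of integrated volatility

Suppose that $P_{i-1}$ and $P_i$ depend only on observations before $Y_i$. Itô's formula gives
$$\begin{aligned}(Y_i-P_{i-1})^2-(Y_i-P_i)^2={}&[X]_{t_i}-[X]_{t_{i-1}}+2\int_{t_{i-1}}^{t_i}(X_{t-}-P_{i-1})\,dX_t+2(P_i-P_{i-1})\varepsilon_i\\&+(X_{t_{i-1}}-P_{i-1})^2-(X_{t_i}-P_i)^2 .\end{aligned}\tag{4}$$
No squared noise term appears, however nonlinear the predictor is. For a linear predictor, summing (4) gives a statistic of realized-kernel type.

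For each complete cell $c$ of level $J$, let
$$T_c=\sum_{i\text{ in cell }c}\{(Y_i-Q_{i-1})^2-(Y_i-Q_i^-)^2\}.$$
With $\theta=10\rho_J^2(\log n)/J$, define
$$\widehat\Theta=\sum_c\operatorname{sign}(T_c)\,\min\{|T_c|,\ 100\rho_J^2+\theta\}.$$

**Theorem 1.** *Let $p>2$ and $0<r<2$. Under Conditions (A1)–(A3) in Section 6, for $n\ge n_0$,*
$$E|\widehat\Theta-\Theta|\le C\{n^{-1/4}+(\log n/n)^\alpha\},$$
*where $C$ and $n_0$ depend only on $p,r,A,b$ and $E\varepsilon_0^4$.*

The estimator does not use $A$. For a fixed model, $b$ can also be chosen from the data. Put $\hat\eta^2=(2n)^{-1}\sum_i(Y_i-Y_{i-1})^2$, and let $\hat b$ be the least of $1,2,4,\dots$ exceeding $2\hat\eta$.

**Corollary 1.** *Let $(p,r)$ satisfy (1), and assume (A1). Suppose that $Z$ is adapted and equals the sum of its jumps, and that*
$$\int_0^1(\mu_t^2+|\sigma_t|^p)\,dt+\sum_{t\le1}|\Delta X_t|^r<\infty\quad\text{almost surely}.$$
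*Then the estimator computed with $\hat b$ satisfies $\widehat\Theta-\Theta=O_P(n^{-1/4})$.*

The choice $p=4$, $r=1/2$ already covers every model in Theorem 4 of Fan and Wang (2007).

### 4.2 Lower bounds

Call a sequence $a_n$ a *lower bound* for $\Theta$ over a class if, for some $c_0>0$ and all large $n$,
$$\inf_{T}\ \sup_{X\text{ in the class}}P(|T-\Theta|\ge c_0a_n)\ge\frac1{10}.$$
The infimum is over all estimators. We use the same term for $\Psi$.

**Theorem 2.** *Let $p>2$ and let the noise be standard normal.*

*(i) If $0<r\le1$, then $n^{-1/4}+(\log n/n)^\alpha$ is a lower bound for $\Theta$ over $\mathcal C$.*

*(ii) If $0<r<2$, then $n^{-1/4}+n^{-\alpha}(\log n)^{-2}$ is a lower bound for $\Theta$ over the martingales in $\mathcal D$, and also over the martingales in $\mathcal I$.*

The equality $\alpha=1/4$ occurs only when $r<1$. Theorems 1 and 2 therefore show that, for Gaussian noise, (1) is necessary and sufficient for the rate $n^{-1/4}$ over $\mathcal C$. On the boundary of (1), the minimax rate is $(\log n/n)^{1/4}$.

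Part (ii) shows that the loss persists when jumps cannot concentrate in volatile periods. A jump can be concealed by a burst that follows it.

### 4.3 Estimation of jump variation

Run the predictor of Section 3.2 again, now with top level equal to the least $j$ such that $\rho_j^2\ge v_j^{2-p}$. Write $H$ for the number of indices in a top-level cell, and let $d_c=Q_{cH}-Q_{cH}^-$. Spread each projection over the next cell by setting
$$P_{2H}=Q_{2H}^-,\qquad P_i=P_{i-1}+u_i+d_c/H\quad\text{for }cH<i\le(c+1)H,\ c\ge2.$$
Define
$$\widehat\Psi=\sum_{2H<i\le H\lfloor n/H\rfloor}\{(Y_i-P_{i-1})^2-(Y_i-P_i)^2\}-\widehat\Theta .$$

**Theorem 3.** *Let $p>2$ and $0<r<2$. Under Conditions (A1)–(A4) in Section 6,*
$$\widehat\Psi-\Psi=O_P\{(\log n/n)^{\alpha\wedge\gamma}\}$$
*uniformly over $\mathcal D$. For standard normal noise, $n^{-\gamma}+n^{-\alpha}(\log n)^{-2}$ is a lower bound for $\Psi$ over $\mathcal D$.*

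Fan and Wang (2007) obtain $n^{-1/4}$ for both targets under continuous volatility. Over $\mathcal D$ the two targets can have different rates, since $\gamma<1/4$ for every finite $p$.

## 5 Conclusions

Under Gaussian noise, the minimax exponent for integrated volatility over each of $\mathcal C$, $\mathcal D$ and $\mathcal I$ is $\min(1/4,\alpha)$. For jump variation over $\mathcal D$ it is $\min(\gamma,\alpha)$.

Several questions remain open. Where a logarithmic factor occurs in our upper bounds, it is shown to be necessary only for $\Theta$ over $\mathcal C$ with $r\le1$. The lower bounds treat $\mathcal D$ and $\mathcal I$ separately, and their intersection may permit faster rates. The estimators require $p$ and $r$, and we do not derive their limit distributions.

## 6 Technical conditions and proofs

All price processes are adapted to a filtration $(\mathcal F_t)$ for which $W$ is a Brownian motion.

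**(A1)** The $\varepsilon_i$ are i.i.d. and independent of $\mathcal F_1$, with mean zero, variance $\eta^2\le b^2$ and a finite fourth moment.

**(A2)** The processes $\mu$ and $\sigma$ are progressively measurable, with $E\int_0^1\mu_t^2\,dt\le A$ and $E\int_0^1|\sigma_t|^p\,dt\le A$.

**(A3)** $Z$ is càdlàg and $E\sum_{t\le1}(|\Delta Z_t|^r\wedge1)\le A$. Write $Z=Z^0+Z^1$, where $Z^1$ sums the jumps exceeding one in absolute value. If $r\le1$, then $Z^0$ is the sum of its jumps. If $r>1$, it is a purely discontinuous martingale.

**(A4)** The jumps are bounded by one in absolute value. Their compensator is $F_t(dx)\,dt$, with $\int|x|^rF_t(dx)\le A$ for all $t$.

For the upper bounds we enlarge $\mathcal F_t$ by the noise variables with $t_i\le t$. By (A1), this preserves martingales. The symbol $\lesssim$ hides constants as in Theorem 1, and $n$ is large.

For a bounded predictable process $f$ and an interval $I=(s,s']$,
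$$E\sup_{t\in I}\Big|\int_s^tf\,dZ^0\Big|^r\lesssim\|f\|_\infty^r\,E\sum_{t\in I}|\Delta Z_t^0|^r.\tag{5}$$
For $r\le1$ this follows from subadditivity of $x^r$. For $r>1$ it follows from the Burkholder–Davis–Gundy (BDG) inequality and subadditivity of $x^{r/2}$.

### 6.1 Accuracy of the predictor

The two lemmas below hold for either choice of top level $J$ in Sections 3.1 and 4.3.

Call a complete cell of level $j$ *good* if

- the oscillation of $X$ on the cell is at most $\rho_j/4$, and
- more than half of its noise group means lie in $[-\rho_j/4,\rho_j/4]$.

All other cells are *bad*, including cell $0$ and an incomplete last cell. Let $B_j$ count the bad cells of level $j$. The median of a good cell is within $\rho_j/2$ of every value of $X$ on that cell.

An index $i$ is *$j$-regular* if no bad cell of any level $l\in[j,J]$ meets $[t_i-2h_j,t_i]$. For $t\in(t_{i-1},t_i]$, define the predictable processes
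$$R_t=X_{t-}-Q_{i-1},\qquad \bar R_t=R_t\,1\{|R_t|\le9\rho_J\}.$$

**Lemma 1.** *If $i$ is $j$-regular, then $Q_i=Q_i^-$ and*
$$|X_{t_i}-Q_i|\le4\rho_j,\qquad \sup_{t_{i-1}<t\le t_i}|R_t|\le9\rho_j,\qquad |u_i|\lesssim\rho_j/H_j .$$

**Proof.** We use downward induction on $j$. First we find an index $i_0\le i-H_j$ with $|X_{t_{i_0}}-Q_{i_0}|\le8\rho_j$.

- If $j=J$ and $i$ is in cell $c$, take $i_0=(c-2)H_J$. Cells $c-2$, $c-1$ and $c$ are good, so the projection at $i_0$ gives the bound.
- If $j<J$, take $i_0=i-H_j$. This index is $(j+1)$-regular by (2), so the induction hypothesis gives the bound.

In both cases $[t_{i_0},t_i]$ is covered by two good cells of level $j$. Hence $X$ oscillates there by at most $\rho_j/2$. Put $y_a=X_{t_i}-Q_a$, so that $|y_{i_0}|\le8.5\rho_j$.

For $i_0<a\le i$ and $l\ge j$, the level-$l$ cell containing $a$ and its predecessor are good. Therefore
$$|M_l(a)-X_{t_i}|\le\tfrac34\rho_l+\tfrac12\rho_j\le\tfrac54\rho_l .$$
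The step sizes $s_l=5\rho_l/H_l$ increase with $l$ and satisfy $s_l\le\rho_l/2$.

Suppose that step $a$ uses a level $\ell\ge j$. Then $|y_{a-1}|>3\rho_\ell/4$, and the step points towards $X_{t_i}$. It reduces $|y|$ by $s_\ell\ge s_j$. Otherwise $|y_{a-1}|\le13\rho_j/4$, and the step has size at most $\rho_j/2$. In both cases,
$$|X_{t_i}-Q_a^-|\le\max\{4\rho_j,\ |y_{a-1}|-s_j\}.$$
A projection at $a$ is onto an interval containing $X_{t_i}$, because the top-level cell ending at $a$ is good. So $|y_a|$ obeys the same bound.

There are at least $H_j$ steps and $H_js_j=5\rho_j$. This gives $|X_{t_i}-Q_i^-|\le4\rho_j$, and a projection at $i$ then has no effect. Also $|y_{i-1}|\le8.5\rho_j$. This bounds $R_t$ and forces $\ell\le j+3$ at step $i$, which bounds $u_i$. ∎

**Lemma 2.** *Under (A1)–(A3),*
$$EB_j\lesssim h_j^{-1}v_j^{-p}+\rho_j^{-r}.\tag{6}$$
*Moreover, $V=\int_0^1(1+\sigma_t^2)\bar R_t^2\,dt+\sum_iu_i^2$ satisfies*
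$$EV\lesssim\sum_{j\le J}\rho_j^2v_j^{2-p}+\rho_J^{4-r}.\tag{7}$$

**Proof.** By Chebyshev's inequality, a noise group mean exceeds $\rho_j/4$ in absolute value with probability at most $1/64$. The noise therefore spoils a cell with probability at most
$$2^{k_j}64^{-k_j/2}=4^{-k_j}\lesssim v_j^{-p}.$$

If $X$ oscillates by more than $\rho_j/4$ on a cell, then either $Z^1$ jumps there or one of the other three components oscillates by more than $\rho_j/12$. Apply Markov's inequality and sum over cells. Up to constants, the expected counts are at most

- $\rho_j^{-p}h_j^{p/2-1}=h_j^{-1}v_j^{-p}$ for the diffusion, by BDG and Hölder;
- $\rho_j^{-2}h_j\lesssim1$ for the drift;
- $\rho_j^{-r}$ for $Z^0$, by (5);
- $1$ for $Z^1$ and the boundary cells.

Since $\rho_j\le1$, this proves (6).

Let $j_i$ be the least $j$ for which $i$ is $j$-regular, with $j_i=J$ if there is none. We always have $|\bar R|\le9\rho_J$ and $|u_i|\le5\rho_J/H_J$. Also $H_j\rho_j^2\gtrsim1$ and $v_j\gtrsim1$. Lemma 1 thus gives, on $(t_{i-1},t_i]$ and with $j=j_i$,
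$$(1+\sigma_t^2)\bar R_t^2+nu_i^2\lesssim\rho_j^2(v_j^2+\sigma_t^2)\lesssim\rho_j^2v_j^2+\rho_j^2v_j^{2-p}|\sigma_t|^p.$$

A bad cell of level $l\ge j-1$ prevents at most $4H_{j-1}$ indices from being $(j-1)$-regular. Hence, for $j\ge2$,
$$n^{-1}\#\{i:j_i=j\}\lesssim h_j\sum_{l\ge j-1}B_l .$$
Since $\rho_j^2v_j^2h_j=\rho_j^4$ grows geometrically,
$$V\lesssim\rho_1^2v_1^2+\sum_{l\le J}\rho_l^4B_l+\sum_{j\le J}\rho_j^2v_j^{2-p}\int_0^1|\sigma_t|^p\,dt .$$
Taking expectations and using (6) and $v_1\asymp1$ yields (7). ∎

### 6.2 Proofs of Theorem 1 and Corollary 1

Drop the subscript $J$ from $\rho,v,h,H$, and put $\delta_n=\rho^{2-r}+v^{2-p}$. By (3), it suffices to bound the expected error by $C(n^{-1/4}+\delta_n)$.

*Step 1: the size of $V$.* By (2), the sum in (7) is of order $n^{-1/2}\sum_{j\le J}\sqrt j\,v_j^{3-p}$. For $p>3$ this is $O(n^{-1/2})$. For $p\le3$ it is at most a constant times
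$$J\rho^2v^{2-p}\le J\rho^r\delta_n^2\lesssim\delta_n^2 .$$
As $\rho^{4-r}\le\delta_n^2$, we obtain
$$EV\lesssim n^{-1/2}+\delta_n^2.\tag{8}$$

*Step 2: discarded cells.* Call a complete top-level cell *clean* if all its indices are $J$-regular. Let $S$ count the other top-level cells in $[0,1]$. Then $S\le4B_J$, and (6) gives
$$\rho^2ES\lesssim\delta_n.\tag{9}$$
Since $\theta\asymp\rho^2$, these cells contribute $O(\rho^2S)$ to $\widehat\Theta$. Their contribution to $\Theta$ is at most $v^2hS+v^{2-p}\int|\sigma|^p$. Both have expectation $O(\delta_n)$.

*Step 3: noise and truncation.* Let $\nu_c=2\sum_{i\text{ in }c}u_i\varepsilon_i$. We claim that
$$\sum_cE(|\nu_c|-\theta)_+\lesssim n^{-1}+J\,EV\lesssim n^{-1/4}+\delta_n.\tag{10}$$

Let $\chi_i$ be $2u_i\varepsilon_i1\{|u_i\varepsilon_i|\le\rho^2/J\}$ minus its conditional mean. Then $|\chi_i|\le4\rho^2/J$, and the conditional variances in a cell sum to at most $100b^2\rho^2/H\le\rho^4/J$.

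Freedman's (1975) inequality states that a martingale with increments bounded by $L$ and total conditional variance at most $s^2$ exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2s^2+2Lx/3)\}$. It gives
$$P\Big(\Big|\sum_{i\text{ in }c}\chi_i\Big|>\theta\Big)\le2n^{-2}.$$
Each such sum is bounded by $4H\rho^2/J\lesssim1$. These terms therefore contribute $O(n^{-1})$ to (10).

The remainder $2u_i\varepsilon_i-\chi_i$ has conditional absolute mean at most $4J^3\rho^{-6}u_i^4E\varepsilon_0^4$. This is $O(Ju_i^2)$, because $u_i^2\lesssim\rho^6/J^2$. The first inequality in (10) follows. The second follows from (8), since $n^{-1/4}+\delta_n$ decays polynomially.

On a clean cell, Lemma 1 gives
$$|T_c-\nu_c|=\Big|\sum_{i\text{ in }c}\{2u_i(X_{t_i}-Q_{i-1})-u_i^2\}\Big|\le100\rho^2.$$
Truncation thus changes $T_c$ by at most $(|\nu_c|-\theta)_+$. By (10), it may be ignored on clean cells.

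*Step 4: decomposition.* On a clean cell we have $R=\bar R$, no projection acts, and every jump has size at most $\rho/4$. Sum (4) over the clean cells. The diffusion part of $[X]$ gives their contribution to $\Theta$. Three further terms are bounded directly.

- The boundary terms telescope along each run of clean cells, leaving $O(\rho^2S)$.
- The squared jumps sum to at most $\rho^{2-r}\sum(|\Delta X|^r\wedge1)$.
- The drift contributes at most $2V^{1/2}(\int\mu^2)^{1/2}$.

By (8) and (9), each has expectation $O(n^{-1/4}+\delta_n)$. It remains to sum over clean cells the variables
$$\nu_c,\qquad \xi_c=\int_c\bar R_t\sigma_t\,dW_t,\qquad \zeta_c=\int_c\bar R_t\,dZ_t^0 .$$

*Step 5: the remaining sums.* Whether a cell is clean is not known at its start. We therefore use the deterministic inequality
$$\Big|\sum_{\text{clean}}x_c\Big|\le\Big|\sum_{\text{all}}x_c\Big|+\tau S+\sum_{\text{all}}(|x_c|-\tau)_+,\qquad\tau>0.\tag{11}$$

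For $\nu_c$, take $\tau=\theta$. The full sum is a martingale with second moment $O(EV)$, so (8)–(10) apply.

For $\xi_c$, take $\tau=\rho^2$. The full sum has second moment at most $EV$. By BDG and Hölder,
$$\sum_cE(|\xi_c|-\rho^2)_+\le\rho^{2-2p}\sum_cE|\xi_c|^p\lesssim\rho^{2-p}h^{p/2-1}=v^{2-p}.$$

For $\zeta_c$ with $r>1$, again take $\tau=\rho^2$. By (5), the full sum has absolute mean $O(\rho)$, and $\rho\le\rho^{2-r}$. Moreover,
$$\sum_cE(|\zeta_c|-\rho^2)_+\le\rho^{2-2r}\sum_cE|\zeta_c|^r\lesssim\rho^{2-r}.$$

For $r\le1$ we do not need (11), since
$$\sum_{\text{clean}}|\zeta_c|\le9\rho\sum_t|\Delta X_t|\,1\{|\Delta X_t|\le\rho\}\le9\rho^{2-r}\sum_t(|\Delta X_t|^r\wedge1).$$
This proves Theorem 1. ∎

For Corollary 1, stop $X$ when
$$\int_0^t(\mu_s^2+|\sigma_s|^p)\,ds+\sum_{s\le t}(|\Delta X_s|^r\wedge1)$$
first reaches $A-1$. The stopped process belongs to $\mathcal C$, and it equals $X$ with probability tending to one as $A\to\infty$. Theorem 1 gives the claim for each fixed $b\ge\eta$.

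The realized variance of $X$ is $O_P(1)$, so $\hat\eta\to\eta$ in probability. With probability tending to one, $\hat b$ therefore takes one of at most two fixed values, both at least $\eta$. ∎

### 6.3 Proof of Theorem 2

The model $X=\sigma W$ with constant $\sigma$ and Gaussian noise is locally asymptotically normal at rate $n^{-1/4}$ (Gloter and Jacod, 2001). Taking $\sigma$ near $1/2$ gives the lower bound $n^{-1/4}$ in all the classes considered.

For each remaining bound we construct two models. Their observation laws have total variation distance tending to zero, while $\Theta$ concentrates around two separated values. The usual reduction to testing then applies.

**Part (i).** For a small constant $\kappa>0$, put
$$v=(n/\log n)^\beta,\qquad H=\lfloor(\kappa n\log n)^{1/2}/v\rfloor,\qquad w=H/n,\qquad a=v\sqrt w .$$
Then $Ha^2\le\kappa\log n$ and $a^{2-r}\asymp v^{2-p}$.

In the first model $X=0$. In the second, divide time into cells of length $w$, and make each complete cell active independently with probability $\pi=c_1v^{-p}$. In an active cell, $X$ starts at zero and runs as a Brownian motion with volatility $v$, stopped on reaching $\pm a$. It jumps back to zero at the end of the cell. Elsewhere $X=0$. We have
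$$E\int|\sigma|^p\le c_1,\qquad E\sum|\Delta X|^r\le\pi a^r/w=c_1v^{2-p}a^{r-2}.$$
So this model is in $\mathcal C$ for small $c_1$.

In the second model, $\Theta$ is a sum of independent variables in $[0,a^2]$, and its mean is of order $v^{2-p}$. Since $a^2=o(v^{2-p})$, the ratio $\Theta/E\Theta$ tends to one in probability.

Let $\Lambda$ be the likelihood ratio of an active cell against pure noise. If $x$ and $x'$ are independent copies of its sampled path, then
$$E_0\Lambda^2=E\exp\langle x,x'\rangle\le e^{Ha^2}\le n^\kappa .$$
The chi-square divergence between the two models is therefore at most $\exp(\pi^2n^\kappa/w)-1$. Up to logarithmic factors, $\pi^2/w$ is of order $n^{1/2-\beta(2p-1)}$. This exponent is negative exactly when $r<p/(p-1)$, which holds for $r\le1$. For small $\kappa$ the divergence tends to zero. As $v^{2-p}=(\log n/n)^\alpha$, part (i) follows.

**Part (ii).** We first show how a burst conceals what precedes it. For $1\le v\le\sqrt n$, put
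$$w=\frac1{v\sqrt n},\qquad m=v^2w=\frac1{nw}.$$
A *burst at $s$* is a Brownian path with volatility $v$ on $[s,s+w]$, zero before this interval and constant after it. Let $f_s$ be the Gaussian density of its noisy observations, with covariance $\Sigma_s$. For a sampled path $g$, write $\|g\|_s^2=g^\top\Sigma_s^{-1}g$.

If $g$ vanishes before $s-w$ and is constant from $s$ onwards, then
$$\|g\|_s\le2m^{-1/2}\sup|g|.\tag{12}$$
To see this, split $g$ into the ramp $g(s)\min\{1,(t-s)_+/w\}$ and a remainder. The ramp has squared Cameron–Martin norm $g(s)^2/m$ for the burst. The remainder is bounded by $\sup|g|$ and is nonzero at no more than $2nw+1\le3/m$ sampling times. Now $\|g\|_s^2$ is at most the squared Cameron–Martin norm of the ramp plus the squared Euclidean norm of the remainder, which gives (12).

Define two random paths that vary only on $[s-w,s]$:

- $U_s$ makes one jump, of size $\pm1$ with equal probabilities, at a uniformly distributed time.
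- $U_s'$ is a Brownian motion with total variance one.

Both are symmetric in law, and they have the same covariance function.

Let $K=\lceil\log n\rceil$ and $a=\sqrt m/(8K)$. For $1\le k\le K$ put
$$\omega_k=\frac1{k^2}\prod_{l\le K,\ l\ne k}\frac{l^2}{l^2-k^2}=\frac{2(-1)^{k-1}(K!)^2}{k^2(K-k)!\,(K+k)!}.$$
Lagrange interpolation at the nodes $k^2$, together with the bound $|\omega_k|\le2/k^2$, gives
$$\sum_k\omega_kk^2=1,\qquad\sum_k\omega_kk^{2l}=0\quad(2\le l\le K),\qquad\sum_k|\omega_k|\le4.\tag{13}$$

**Lemma 3.** *Let $\mathcal L$ denote the law of a sampled path. Then*
$$\Big\|\sum_k\omega_k\{\mathcal L(kaU_s)-\mathcal L(kaU_s')\}*f_s\Big\|_{L^1}\le20\cdot4^{-2K-2}.$$

**Proof.** Put $q=2K+2$. The Hermite formula for Gaussian derivatives gives $\|\partial_g^qf_s\|_{L^1}\le\sqrt{q!}\,\|g\|_s^q$. Hence the Taylor expansion of $f_s(\cdot-g)$ through order $q-1$ has $L^1$ remainder at most $\|g\|_s^q/\sqrt{q!}$.

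Apply this with $g=kaU_s$ and $g=kaU_s'$, and take expectations. Odd orders vanish by symmetry. Orders zero and two cancel between the two paths. Orders $4,\dots,2K$ vanish by (13).

Finally, $\sup|U_s|=1$, and Doob's inequality gives $E\sup|U_s'|^q\le4(q-1)!!\le4\sqrt{q!}$. By (12) and (13), the remainders total at most $20(2Ka/\sqrt m)^q$. ∎

Now take $v=n^\beta$, so that $m^{1-r/2}=v^{2-p}=n^{-\alpha}$. For a small constant $c_1$, set
$$\lambda=c_1v^{-p}/w=c_1m^{-r/2}.$$
This grows as a positive power of $n$ and is at most $n$.

For each $k$, generate independently a Poisson number of events with mean $\lambda|\omega_k|$. Give each event a location $s$, uniform on an interval $I$. In model $0$, the event adds to $X$ an independent copy of $kaU_s$ if $\omega_k>0$, and of $kaU_s'$ if $\omega_k<0$. Model $1$ reverses this assignment. We complete the construction in two ways.

- For $\mathcal D$, take $I=[1/4,1/2]$. Each event also adds its own independent burst at $s$.
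- For $\mathcal I$, take $I=[w,(\lambda+1)w]$. Add a single independent Brownian path with volatility $v$ on $[0,(\lambda+2)w]$.

*Membership.* Reveal each jump event at its jump time, and each Brownian event at time $s-w$, with all Brownian paths revealed progressively. Then $X$ is a martingale, and its continuous part can be written as $\int\sigma\,dW$. Each active Brownian component has spot variance at most $v^2$.

In the first construction, $\sigma_t^2/v^2$ is bounded by a Poisson variable with mean $O(\lambda w)$, and $\lambda w\le1$. Thus $E\int|\sigma|^p\lesssim v^p\lambda w=c_1$. The jump times with mark $k$ form a Poisson process of intensity at most $4\lambda|\omega_k|$. Therefore
$$\int|x|^rF_t(dx)\le16\lambda(Ka)^r\le16c_1 .$$
All jumps are at most $Ka\le1$. Both models lie in $\mathcal D$ for small $c_1$.

In the second construction, $\sigma$ vanishes outside an interval of length at most $3\lambda w$. On that interval, $\sigma_t^2/v^2$ is at most one plus a Poisson variable with mean at most $8$. Hence $E\int|\sigma|^p\lesssim c_1$ and $E\sum|\Delta X|^r\le4c_1$. Jump events and Brownian events have different marks, so they are independent. Both models lie in $\mathcal I$ for small $c_1$.

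*Distance.* The number of events has the same law in both models, and given that number the events are i.i.d. Replace them one at a time. For an event at $s$, the observations contain an independent Gaussian component with density $f_s$. It consists of the noise and either the event's own burst or a piece of the common Brownian path.

Convolution does not increase the $L^1$ norm. Lemma 3 therefore bounds the distance between the observation laws by $20\lambda4^{-2K-2}$, which tends to zero.

*Separation.* By (13),
$$E_1\Theta-E_0\Theta=E_0\Psi-E_1\Psi=\lambda a^2=\frac{c_1n^{-\alpha}}{64K^2}.\tag{14}$$
In both models, the variances of $\Theta$ and $\Psi$ are $O(\lambda m^2)=o\{(\lambda a^2)^2\}$. This proves part (ii). ∎

### 6.4 Proof of Theorem 3

**Upper bound.** Let $\rho,v,h,H$ and clean cells now refer to the top level of Section 4.3. By (2),
$$\rho\asymp(\log n/n)^\gamma,\qquad h\asymp v^{-p},\qquad h^{1-2/p}\asymp\rho^2,\qquad H^{-1}\lesssim\rho^2.$$
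Lemma 2 gives $EV\lesssim\rho^2$ and $\rho^2ES\lesssim1$. By Theorem 1, it suffices to show that the sum in the definition of $\widehat\Psi$ equals $[X]_1+O_P(\rho)$.

Set $\sigma$ and $\mu$ to zero once $\int_0^t(|\sigma|^p+\mu^2)$ reaches a constant $A'$. This changes $X$ with probability at most $2A/A'$. We may therefore assume that this integral is bounded, and let constants depend on $A'$. By (A4), $X$ is then the sum of a drift with bounded $L^2$ norm and a martingale whose predictable variation has density at most $\sigma_t^2+A$.

Let $o_c$ be the oscillation of $X$ on cell $c$, and let $e_c$ be the absolute value of the median of its noise group means. Fix $q\ge2$. The BDG inequality for the diffusion and Kunita's inequality for the bounded jumps give $Eo_c^q\lesssim h+E\int_c\sigma^2$. Thus
$$\sum_cEo_c^q\lesssim1,\qquad Eo_c^2\lesssim h^{1-2/p}\lesssim\rho^2.$$
As in Lemma 2, $P(e_c>x\rho)\le(16x)^{-k_J}$ for $x\ge1$. Hence $E(e_c-\rho)_+^q\lesssim\rho^qv^{-p}\lesssim\rho^qh$.

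Put $z_c=o_c+e_c$. The median $M_{J,c}$ is within $z_c$ of $X$ throughout cell $c$. Also $Q_{cH}$ is within $5\rho$ of that median, and the steps in one cell total at most $5\rho$. For $i$ in cell $c+1$, we have $|P_{i-1}-Q_{i-1}|\le|d_c|$. It follows that, for $c\ge2$ and $t\in(t_{i-1},t_i]$,
$$|d_c|+|X_{t-}-P_{i-1}|\le C(\rho+z_{c-1}+z_c+z_{c+1}).\tag{15}$$

If cells $c$ and $c+1$ are both clean, then $d_c=0$ and $X_{t-}-P_{i-1}=\bar R_t$. On cell $c+1$, let $D_t$ be zero in that case and the right side of (15) otherwise. For each fixed $q\ge2$,
$$E\int D_t^q\,dt\lesssim h\Big\{\rho^qES+\sum_cEo_c^q+\sum_cE(e_c-\rho)_+^q\Big\}\lesssim h .$$
Use this with $q=2$, and with $q=2p/(p-2)$ in Hölder's inequality. We obtain
$$E\int(1+\sigma_t^2)D_t^2\,dt\lesssim h^{1-2/p}\lesssim\rho^2,\qquad E\sum_{c\ge2}d_c^2/H\lesssim H^{-1}\lesssim\rho^2.$$

Together with $EV\lesssim\rho^2$, these bounds show that the stochastic integrals and noise terms in (4) sum to $O_P(\rho)$. The two boundary terms have mean $O(\rho^2)$, since $Ez_c^2\lesssim\rho^2$. The same holds for the quadratic variation on the at most three omitted cells. The upper bound follows.

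**Lower bound.** The term $n^{-\alpha}(\log n)^{-2}$ follows from the construction for $\mathcal D$ in Section 6.3 and (14).

For the other term, take $v=n^{1/(2p-2)}$ in (12). Then $v^pw=1$ and $\sqrt m=n^{-\gamma}$. Let $\tau$ be exponential with mean one. If $\tau\le1/2$, the price jumps by $x$ at $\tau$ and then makes a burst at $\tau$. Otherwise it stays at zero. The models with $x=1/2$ and $x=1/2+\sqrt m/4$ both lie in $\mathcal D$. When $r>1$, the compensator of the jump is included in $\mu$.

Given $\tau\le1/2$, the two observation laws are Gaussian with the same covariance. By (12), their means are at Mahalanobis distance at most $1/2$, so their total variation distance is at most $1/4$. The two values of $\Psi$ differ by at least $\sqrt m/4$. In one of the models, any estimator therefore errs by at least $\sqrt m/8$ with probability at least $\frac38(1-e^{-1/2})>\frac1{10}$. ∎
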